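# Resilient Source Coding Against a Deviator Who Watches the Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient source coding, a deterministic encoder describes the action profiles of a repeated game to a decoder that observes noisy signals, while one player may deviate. The existing model assumes that the deviation ignores the signals. We let the deviator react to past observations. For finite alphabets, memoryless signals and one decoder, we determine the optimal rate. We also determine the limiting error probability in the $\sqrt n$ window around this rate, at every continuity point of the limit. The rate does not depend on what the deviator observes, and it can be strictly below the chromatic-number formula of Le Treust and Lasaulce. On the upper side of the window, observation can double the limiting error probability, and never does more. Random binning can miss the optimal rate: when binary actions are erased with probability $1/2$, it needs at least $4/7$ bit per stage instead of $1/2$.

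## I. Introduction

The entropy of a memoryless source is its optimal compression rate [1]. Slepian and Wolf [2] showed that side information at the decoder lowers this rate to the conditional entropy. Berger [3] let an opponent vary the source, without side information, and Ahlswede [4] treated arbitrarily varying correlated sources. Le Treust and Lasaulce [5], [6] brought these models to repeated games. Their source is the action profile, their side information is the signal of the game, and their code must survive a deviation by any single player.

In the coding models of [5] and [6], a deviation is a distribution over action sequences, fixed before play. A player in a repeated game can do more, because he sees the very signals that the decoder will use. He can wait until they leave an ambiguity, and then choose his remaining actions so that the message fails to resolve it. A small error probability for every fixed action sequence gives no protection against this. We therefore ask: *what does resilience cost when the deviator watches the signals?*

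We show that watching costs nothing at first order, and we compute its cost at second order (Theorem 3). The main tool is a deterministic code that resists all causal strategies with an overhead of $O(\log^4 n)$ nats (Theorem 7). Random binning cannot replace it, even at first order (Theorem 8).

Some special cases of the first-order result are easy. Syndrome coding [7] cannot be manipulated when the noise is additive. Binning works if the encoder has fresh random bits, which honest players may supply when they randomize. We allow any signal structure and any prescribed actions, including pure ones.

## II. Main technical results

### A. Definitions and closest existing results

Each player $k\in\mathcal K$ has an action set $\mathcal X_k$ and a prescribed mixed action $P_k$. A profile $x\in\mathcal X=\prod_k\mathcal X_k$ produces a signal $y\in\mathcal Y$ through a memoryless channel $W(y|x)$. All sets are finite. Logarithms are natural unless bits are specified.

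**Definition 1.** Player $k$ has an observation map $\zeta_k$ on $\mathcal X\times\mathcal Y$. In a *deviation* of $k$, the law of his action $a_t$ is any function of his past actions and of $Z_s=\zeta_k(X_s,Y_s)$, $s<t$. The other players draw their prescribed mixed actions independently of each other, of $a_t$ and of the past. The deviator is *blind* if $\zeta_k$ is constant, *signal-watching* if $\zeta_k(x,y)=y$, and *fully informed* if $\zeta_k(x,y)=(x,y)$.

**Definition 2.** An $(n,M)$-code is a pair of maps $f:\mathcal X^n\to[M]$ and $g:[M]\times\mathcal Y^n\to\mathcal X^n$. We put
$$\varepsilon_n(M)=\min_{f,g}\ \max_k\ \max_{\text{deviations of }k}\ \mathbb P\big(g(f(X^n),Y^n)\ne X^n\big).$$

For blind deviators, [5] states that the optimal rate is
$$\max_k\Big[\max_{a\in\mathcal X_k}H(X_{-k}\mid Y,X_k=a)+\log\chi_k\Big],\tag{1}$$
where $\chi_k$ is the chromatic number of a confusability graph on $\mathcal X_k$. The converse sketched there treats the deviator's actions symbol by symbol, and Section VI shows that (1) is not optimal in general. The correct first-order rate for blind deviators follows from standard coverings of type classes by channel codes [4], [8]. We claim no novelty for that case.

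For an i.i.d. source, the second-order behavior is Gaussian [9]. Wagner, Shende and Altuğ [10] used adaptive switching between variances in feedback channel coding, and our deviator uses the same idea. Adversaries with feedback also appear in channel coding, for example in [11], but there the message is fixed before the noise is drawn.

### B. New results

Fix $k$. Let $P_Q$ be the law of $(X,Y)$ when $k$ plays $Q\in\Delta(\mathcal X_k)$ and the others conform. Write $P_a$ when $Q$ is the pure action $a$. Put
$$R_k=\max_Q H_{P_Q}(X|Y),\qquad R^\star=\max_kR_k,$$
and let $\Pi_k$ be the compact convex set of $Q$ attaining $R_k$.

**Theorem 3.** *For all observation maps, the optimal rate is $R^\star$: the error probability $\varepsilon_n$ tends to $0$ at larger rates and to $1$ at smaller rates. If $\log M_n=nR^\star+r\sqrt n+o(\sqrt n)$, then*
$$\lim_{n\to\infty}\varepsilon_n(M_n)=F(r):=\max_{k:\,R_k=R^\star}F_k(r)$$
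*whenever the nonincreasing function $F$ is continuous at $r$.*

We now define $F_k$. Call two profiles equivalent if they have the same row of $W$, and write $\bar x$ for the class of $x$.

**Definition 4.** A *score* is a function
$$\imath(x,y)=-\log V(\bar x|y)-\log U(x|\bar x)\in[0,\infty],$$
where $V(\cdot|y)$ is a distribution on classes and $U(\cdot|\bar x)$ is a distribution on the class $\bar x$.

Since $X-\bar X-Y$ is a Markov chain, $\inf_\imath\mathbb E_Q\imath=H_{P_Q}(X|Y)$, and finite-valued scores suffice for this infimum. The vectors that dominate $(\mathbb E_a\imath)_a$ for some score form a closed convex set. This set contains $(R_k,\dots,R_k)$, because otherwise a separating hyperplane would give a $Q$ with $H_{P_Q}(X|Y)>R_k$. So we can fix a score $\imath_k$ with
$$\mathbb E_a\imath_k\le R_k\quad\text{for all }a\in\mathcal X_k.\tag{2}$$
For $Q\in\Pi_k$, equality holds in Gibbs' inequality, so
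$$P_Q(x,y)=P_Q(y)e^{-\imath_k(x,y)},\qquad \mathbb E_a\imath_k=R_k\ \text{ whenever }Q(a)>0.\tag{3}$$

**Definition 5.** Split the variance of $\imath_k$ into an observed and a hidden part:
$$\alpha(a)=\operatorname{Var}_a\mathbb E_a[\imath_k|Z],\qquad\beta(a)=\mathbb E_a\operatorname{Var}_a(\imath_k|Z).$$
Let $\gamma(Q)=\sum_aQ(a)(\alpha(a),\beta(a))$ and $\Gamma_k=\gamma(\Pi_k)$. Let $B$ be a Brownian motion and $G$ an independent standard normal variable. Then
$$F_k(r)=\sup\mathbb P(T>r),\qquad T=\int_0^1\sqrt{\alpha_t}\,dB_t+\Big(\int_0^1\beta_t\,dt\Big)^{1/2}G.$$
The supremum is over $\Gamma_k$-valued processes $(\alpha_t,\beta_t)$ that are progressively measurable for $B$.

Let $\underline\sigma_k^2$ and $\bar\sigma_k^2$ be the extreme values of $\alpha+\beta$ on $\Gamma_k$. They do not depend on $\zeta_k$. Let $\Phi$ be the standard normal distribution function.

**Corollary 6.** *Let $r>0$. For a blind and a fully informed deviator respectively,*
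$$F_k(r)=\Phi(-r/\bar\sigma_k),\qquad F_k(r)=\frac{2\bar\sigma_k}{\bar\sigma_k+\underline\sigma_k}\,\Phi(-r/\bar\sigma_k),$$
*both read as $0$ if $\bar\sigma_k=0$. Hence observation at most doubles the limiting error probability. It has no effect if every $\Pi_k$ is a singleton, which holds when all entries of $W$ are positive.*

*Proof.* A blind deviator has $\alpha=0$, which gives the first formula. A fully informed one has $\beta=0$, so $F_k(r)=\sup\mathbb P(\int_0^1\sigma_t\,dB_t>r)$ over controls $\sigma_t\in[\underline\sigma_k,\bar\sigma_k]$. For $\underline\sigma_k>0$, this is the tail of the $G$-normal law, and it equals the second formula [12, Cor. 1 and App. A]. For $\underline\sigma_k=0$, time change and reflection bound it by $2\Phi(-r/\bar\sigma_k)$. Stopping the integral just above $r$ approaches this bound.

For other observation maps, $\varepsilon_n$ lies between its values in these two cases. If $W>0$, the common posterior in (3) determines $Q$. ∎

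The achievability part of Theorem 3 rests on the next result. Call a process *causal* if $\mathbb P(Y_t=y\mid X^t,Y^{t-1})=W(y|X_t)$ for all $t$. This covers even a fully informed coalition of all the players.

**Theorem 7.** *Fix $W$ and a finite set $\mathcal S$ of scores. There is $C$ such that the following holds for all large $n$, all $\lambda\ge0$ and all $\mathcal V\subseteq\mathcal S^n$ with $1\le|\mathcal V|\le n$. Put*
$$\operatorname{cost}(x^n,y^n)=\min_{(\imath_t)\in\mathcal V}\sum_{t=1}^n\imath_t(x_t,y_t).$$
*There is a code with $\log M\le\lambda+C\log^4n$ such that every causal process satisfies*
$$\mathbb P(\text{error})\le\mathbb P\big(\operatorname{cost}(X^n,Y^n)>\lambda\big)+1/n.$$

Finally, let $f_1,\dots,f_J:\{0,1\}^n\to[\lceil2^{nR}\rceil]$ be independent uniformly random tables. A *binning encoder* sends $(j,f_j(x^n))$. The selector $j=j(x^n)$ is arbitrary and may depend on the tables, which allows expurgation.

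**Theorem 8.** *Consider one player with two actions, each erased with probability $1/2$ and otherwise revealed, so that $R^\star=1/2$ bit. Let $1/2<R<4/7$ and $n\le J\le2^{o(n)}$. With probability tending to $1$ over the tables:*

1. *Some binning encoder and decoder have vanishing error probability against blind deviations.*
2. *Every binning encoder, with every decoder, has error probability above $1/48$ against some signal-watching deviation.*

## III. Proof of Theorem 7

The encoder uses an additive hash, so a collision between two sequences depends only on the stages where they differ. We show that, just before their last $d$ disagreements with the true sequence, the possible rivals already form a short list. The remaining signals then refute each rival, whatever the deviator does. Listing first and disambiguating afterwards is a familiar plan against causal jammers [13]. Here the list must be short although the true sequence has not yet been chosen.

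In parts A and B, the rows of $W$ are distinct and $q=|\mathcal X|$. We build a code of the required size with
$$\mathbb P(\text{error and }\operatorname{cost}\le\lambda)\le n^{-3}.\tag{4}$$
We may assume $\lambda<n\log q$, since otherwise $x^n$ can be sent in full.

### A. A hash with short lists

Let $\rho\in(0,1)$ bound $\sum_y\sqrt{W(y|x)W(y|x')}$ for all $x\ne x'$. Let $c_0\in(0,1]$ be a lower bound on the nonzero values of the scores in $\mathcal S$. Put
$$\Lambda=\log n,\quad A=1+\frac2{c_0},\quad\kappa=\lceil2304A\Lambda^2\rceil,\quad d=\Big\lceil\frac{(2\kappa+5)\Lambda}{\log(1/\rho)}\Big\rceil.$$
By Bertrand's postulate, there is a prime $p$ such that $\nu=\log p$ lies in $[\lambda+300d\Lambda,\ \lambda+300d\Lambda+1]$. Thus $\nu=\lambda+O(\Lambda^4)$. Put
$$\theta^2=\frac{\nu}{36\Lambda}\ge8d,\qquad\ell=\lfloor\theta^2/64\rfloor\le n,\qquad N=nq.$$
For $I\subseteq[n]$, let $e(x_I)\in\{0,1\}^N$ be the indicator of $\{(s,x_s):s\in I\}$.

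A *context* consists of a time $0\le t<n$, a set $I\subseteq[t]$ with $|I|\le\lambda/c_0$, pairs $(\imath_s,y_s)\in\mathcal S\times\mathcal Y$ for $s\in I$, and a value $c\in\mathbb F_p$. The number of contexts is at most
$$np\,(1+n|\mathcal S||\mathcal Y|)^{\lambda/c_0}\le e^{A\nu\Lambda}.$$
Given a context and a linear form $h:\mathbb Z^N\to\mathbb F_p$, we use three terms.

- A *tail* is a vector $\tau\in\{-1,0,1\}^N$ supported on stages after $t$, with at most $2d$ nonzero entries.
- A *candidate* is a vector $e(x_I)+\tau$, where $\tau$ is a tail and $\sum_{s\in I}\imath_s(x_s,y_s)\le\lambda$.
- The *bucket* $\mathcal B$ is the set of candidates $v$ with $h(v)=c$.

**Lemma 9.** *There is a linear form $h$ such that:*

*(a) distinct vectors of $\{-1,0,1\}^N$ with equal hashes are at Euclidean distance greater than $3\theta$;*

*(b) every bucket has at most $n^{2\kappa}$ elements.*

*Proof.* Choose $h$ uniformly. At most $(4N+1)^{9\theta^2}\le\sqrt p$ difference vectors can violate (a). So (a) fails with probability at most $p^{-1/2}$.

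*Independent tuples.* Fix a context. Let $\mu$ be the law of $e(x_I)+\tau$ when the $x_s$ have laws $e^{-\imath_s(\cdot,y_s)}$ and $\tau$ is a uniform tail, all independent. There are at most $e^{4d\Lambda}$ tails, so each candidate has mass at least $e^{-\lambda-4d\Lambda}\ge e^{d\Lambda}/p$.

If $j\le\ell$ candidates are independent over $\mathbb R$, they are independent modulo $p$, since Hadamard's inequality bounds their minors by $j^{j/2}<p$. Hence, for any set $E$ of linearly independent $j$-tuples of candidates,
$$\mathbb P(\text{some tuple of }E\text{ lies in }\mathcal B)\le|E|p^{-j}\le e^{-jd\Lambda}\mu^{\otimes j}(E).\tag{5}$$
In particular, $\mathcal B$ has rank at least $\ell$ with probability at most $e^{-\ell d\Lambda}\le e^{-2A\nu\Lambda}$. So far this is the argument of Zyablov and Pinsker [14]. It gives only $|\mathcal B|\le3^\ell$, so we exclude a second configuration.

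*Far candidates.* Let $\bar v$ be the mean of $e(x_I)$ under $\mu$. Call $v$ *far for* a subspace $L$ if the orthogonal projection of $v-\bar v$ on $L$ has norm greater than $\theta$.

Let $\dim L\le\ell$, and take a $1/2$-net of its unit sphere with at most $5^\ell$ points. Since $\|\tau\|\le\theta/2$, a far vector satisfies $\langle w,e(x_I)-\bar v\rangle>\theta/4$ for some $w$ in the net. This inner product is a sum of independent centered terms whose squared ranges add up to at most $2$. Hoeffding's inequality gives
$$\mu(\text{far for }L)\le5^\ell e^{-\theta^2/16}\le e^{-\theta^2/32}.$$

For $\kappa\le j<\ell$, let $E_j$ be the set of independent $j$-tuples of candidates whose last $\kappa$ members are far for the span of the first $j-\kappa$. Then $\mu^{\otimes j}(E_j)\le e^{-\kappa\theta^2/32}\le e^{-2A\nu\Lambda}$. By (5) and a union bound over contexts and $j$, some $h$ satisfies (a), has all buckets of rank below $\ell$, and has no bucket containing a tuple of its $E_j$.

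*Counting.* A subspace of dimension $j$ contains at most $3^j$ vectors of $\{-1,0,1\}^N$. So suppose that $\mathcal B$ has rank $j\ge\kappa$, and fix a basis inside $\mathcal B$. Consider the at most $n^\kappa$ subspaces $L$ spanned by $j-\kappa$ basis vectors.

The members of $\mathcal B$ that are far for all these $L$ have rank below $\kappa$. Otherwise, $\kappa$ independent ones could be completed by $j-\kappa$ basis vectors to a tuple of $E_j$. So there are at most $3^\kappa$ of them.

For a given $L$, the members that are not far have projections on $L$ within $2\theta$ of each other. By (a), their projections on the orthogonal complement of $L$ in $\operatorname{span}\mathcal B$ are $\theta$-separated. This complement has dimension $\kappa$, and the projections have norm at most $\sqrt N$. Comparing volumes gives
$$|\mathcal B|\le3^\kappa+n^\kappa\big(1+2\sqrt N/\theta\big)^\kappa\le n^{2\kappa}.\qquad∎$$

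### B. The coding scheme

The encoder sends $h(e(x^n))$. The decoder lists all sequences with this hash and with cost at most $\lambda$. By (a), two listed sequences $x,x'$ differ in at least $d$ stages. Let $D$ be the *last* $d$ of these stages. Say that $x$ *beats* $x'$ if
$$\prod_{s\in D}W(y_s|x_s)>\prod_{s\in D}W(y_s|x'_s).$$
The decoder outputs the listed sequence that beats all the others, if there is one.

*Evaluation of the error probability.* Suppose that $X^n$ is listed but fails to beat another listed sequence $x'$. Let $\boldsymbol\imath\in\mathcal V$ attain the cost of $x'$. Put $t=\min D-1$ and $\tau=e(x'_D)-e(X_D)$.

Let $I$ be the set of $s\le t$ for which $e^{-\imath_s(\cdot,Y_s)}$ is not a point mass. Each such stage costs at least $c_0$, so $|I|\le\lambda/c_0$. At the other stages $s\le t$, the symbol $x'_s$ is determined by $(\imath_s,Y_s)$. Equality of the hashes reads
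$$h\big(e(x'_I)+\tau\big)=h\big(e(X_{[t]})\big)-h\big(e(x'_{[t]\setminus I})\big).$$
Thus $e(x'_I)+\tau$ lies in the bucket of a context that is determined by $(t,\boldsymbol\imath,X^t,Y^t)$.

Fix $t$ and $\boldsymbol\imath$, and condition on $(X^t,Y^t)$. By (b), at most $n^{2\kappa}$ tails are possible. Each one specifies $D$ and the pairs $(b_s,b'_s)=(X_s,x'_s)$ for $s\in D$. It can cause an error only if
$$\prod_{s\in D}\mathbf 1\{X_s=b_s\}\sqrt{\frac{W(Y_s|b'_s)}{W(Y_s|b_s)}}\ge1.$$
By causality, each factor has conditional mean at most $\rho$ given $(X^s,Y^{s-1})$. Markov's inequality bounds the probability of this event by $\rho^d$. Summing over $t$, $\boldsymbol\imath$ and the tails gives $n^{2\kappa+2}\rho^d\le n^{-3}$, which is (4).

### C. Channels with repeated rows

We may assume $\lambda<n\log|\mathcal X|$. The encoder finds the member of $\mathcal V$ that minimizes $-\sum_t\log U_t(x_t|\bar x_t)$. Let $j$ be the integer part of this minimum. If $j>\lambda$, the message is arbitrary. Otherwise the encoder sends:

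- the minimizer and $j$;
- the code of part B for $\bar x^n$, built from the $V$-parts of the scores with threshold $\lambda-j$;
- the rank of $x^n$ among the at most $e^{j+1}$ sequences with classes $\bar x^n$ whose $U$-sum, for this minimizer, is below $j+1$.

There are at most $n(\lambda+1)e^{\lambda+O(\Lambda^4)}$ messages. If the cost of $x^n$ is at most $\lambda$, then $j\le\lambda$ and the $V$-cost of $\bar x^n$ is at most $\lambda-j$. The process $(\bar X_t,Y_t)$ is causal, so a union bound over $j$ in (4) gives $(\lambda+1)n^{-3}\le1/n$. ∎

## IV. Proof of Theorem 3

### A. Comparison with the control problem

Fix $k$ and write $\Gamma=\Gamma_k$. For $r_1<r_2$, take a smooth nondecreasing $\varphi$ that equals $0$ up to $r_1$ and $1$ from $r_2$ on. Then $v=\sup\mathbb E\varphi(T)$ satisfies $F_k(r_2)\le v\le F_k(r_1)$.

For $b\ge0$, put $\psi(s,b)=\mathbb E\varphi(s+\sqrt b\,G)$. For an integer $m$, define $u_m=\psi$ and
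$$u_{j-1}(s,b)=\max_{(\alpha,\beta)\in\Gamma}\mathbb E\,u_j\big(s+\sqrt{\alpha/m}\,G,\ b+\beta/m\big).\tag{6}$$
These functions take values in $[0,1]$ and share the Lipschitz constant of $\psi$. The value $v_m=u_0(0,0)$ is attained by a piecewise constant control, so $v_m\le v$.

**Lemma 10.** *Let $S_j$ and $\gamma_j=(\alpha_j,\beta_j)\in[0,C_0]^2$ be adapted to a filtration $(\mathcal F_j)$. Put $S_0=0$ and $b_j=(\beta_1+\dots+\beta_j)/m$. Suppose that, given $\mathcal F_{j-1}$, the increment $S_j-S_{j-1}$ has mean $0$, variance $\mathbb E[\alpha_j|\mathcal F_{j-1}]/m$, and third absolute moment at most $C_0m^{-3/2}$. Let $\mathcal E_j$ be the event that $\gamma_1,\dots,\gamma_j$ are all within $1/m$ of $\Gamma$. Then*
$$\mathbb E\big[\psi(S_m,b_m)\mathbf 1_{\mathcal E_m}\big]\le v_m+\delta_m,$$
*where $\delta_m\to0$ depends only on $\varphi$, $\Gamma$ and $C_0$.*

*Proof.* We regularize the value functions, following Krylov [15]. Let $w_j$ be the average of $u_j(s+s',b+b')$ against a smooth density on $[0,\omega]^2$. Then $|w_j-u_j|\le C\omega$, and the derivatives of $w_j$ up to order three are bounded by some $C_\omega$. Also, (6) holds for $w_j$ with $\ge$ in place of $=$.

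Write $\mathcal L_\gamma=\frac\alpha2\partial_s^2+\beta\partial_b$. Taylor's formula gives, for all $\gamma\in\Gamma$,
$$w_j+m^{-1}\mathcal L_\gamma w_j\le w_{j-1}+C_\omega m^{-3/2}.$$
Expanding $w_j(S_j,b_j)$ around $(S_{j-1},b_{j-1})$ in the same way, we obtain
$$\mathbb E[w_j(S_j,b_j)|\mathcal F_{j-1}]\le w_{j-1}(S_{j-1},b_{j-1})+C_\omega m^{-3/2}+\frac{C_\omega}m\,\mathbb E[\operatorname{dist}(\gamma_j,\Gamma)|\mathcal F_{j-1}].$$
Multiply by $\mathbf 1_{\mathcal E_{j-1}}$, use $w_j\ge0$, take expectations and sum over $j$. The sum $\sum_j\mathbf 1_{\mathcal E_{j-1}}\operatorname{dist}(\gamma_j,\Gamma)$ is bounded by a constant, because at most one term exceeds $1/m$. This gives the bound $v_m+2C\omega+C_\omega m^{-1/2}$. Take the infimum over $\omega$. ∎

Apply the lemma to a control of Definition 5, with $S_j=\int_0^{j/m}\sqrt{\alpha_t}\,dB_t$ and with $\gamma_j\in\Gamma$ the average of the control on the $j$th interval. This gives $v\le v_m+\delta_m$. Hence $v_m\to v$.

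Now take any deviation of $k$. Cut $[n]$ into $m$ consecutive blocks whose lengths differ by at most one. Write
$$\imath_k(X_t,Y_t)=\mathbb E_{a_t}\imath_k+\xi_t+\xi'_t,\qquad\xi_t=\mathbb E_{a_t}[\imath_k|Z_t]-\mathbb E_{a_t}\imath_k,$$
and put $T_n=n^{-1/2}\sum_t(\xi_t+\xi'_t)$. Let $S_j$ be $n^{-1/2}\sum\xi_t$ over the first $j$ blocks. Let $\gamma_j$ be $\frac mn\sum(\alpha(a_t),\beta(a_t))$ over block $j$. The $\xi_t$ are bounded martingale differences for the deviator's history, so Lemma 10 applies with a uniform $C_0$.

Given $(a^n,Z^n)$, the $\xi'_t$ are independent, centered and bounded. The average of their variances differs from $b_m$ by a martingale average, which is $O(n^{-1/2})$ in $L^1$. Lindeberg's replacement argument therefore gives
$$\mathbb E[\varphi(T_n)\mathbf 1_{\mathcal E}]=\mathbb E[\psi(S_m,b_m)\mathbf 1_{\mathcal E}]+O(n^{-1/2}),\tag{7}$$
uniformly over deviations and over events $\mathcal E$ determined by $(a^n,Z^n)$.

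### B. Achievability

Fix $r_1<r_2<r$ and $m$, and put $\lambda=nR^\star+r_2\sqrt n$. If $R^\star=0$, then $F=\mathbf 1_{(-\infty,0)}$, only $r>0$ is relevant, and we take $r_2>0$. So $\lambda\ge0$ for large $n$.

For each $k$, the set $\mathcal Q_k=\{Q:\operatorname{dist}(\gamma(Q),\Gamma_k)\ge1/(2m)\}$ is compact and disjoint from $\Pi_k$. Hence there are $\eta>0$ and finitely many finite-valued scores such that each $Q\in\mathcal Q_k$ satisfies $\mathbb E_Q\imath\le R_k-\eta$ for one of them. Let $\mathcal S$ consist of these scores and $\imath_k$, for all $k$. Let $\mathcal V$ be the $|\mathcal S|^m$ sequences that are constant on each block. For large $n$, Theorem 7 gives a code with at most $M_n$ messages. It remains to bound $\mathbb P(\operatorname{cost}>\lambda)$ under a deviation of $k$.

If $R_k<R^\star$, this probability is $O(1/n)$, by (2) and Chebyshev's inequality. So let $R_k=R^\star$.

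*First,* suppose that $\mathcal E_m$ fails. For large $n$, the empirical distribution of the deviator's actions on some block then lies in $\mathcal Q_k$. Use the corresponding score on that block and $\imath_k$ elsewhere. The conditional means $\mathbb E_{a_t}\imath_t$ of these scores add up to at most $nR^\star-\eta\lfloor n/m\rfloor$. Apply Chebyshev's inequality to the martingale of each of the finitely many sequences of this form. This gives $\mathbb P(\operatorname{cost}>\lambda,\ \mathcal E_m^c)=O(1/n)$.

*Second,* by (2), $\operatorname{cost}>\lambda$ implies $T_n>r_2$. So (7) and Lemma 10 give
$$\mathbb P(\operatorname{cost}>\lambda,\ \mathcal E_m)\le v_m+\delta_m+o(1)\le F_k(r_1)+\delta_m+o(1).$$

These bounds are uniform over deviations. Letting $n\to\infty$ and then $m\to\infty$ gives $\limsup\varepsilon_n(M_n)\le F(r_1)$ for every $r_1<r$.

### C. Converse

Fix $r<r_1<r_2$, an integer $m$, and a player with $R_k=R^\star$. By uniform continuity, there is a finite $\Pi'\subseteq\Pi_k$ such that (6), restricted to $\gamma(\Pi')$, has value at least $v_m-1/m$.

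At the start of block $j$, the deviator knows $(S_{j-1},b_{j-1})$. He chooses a maximizer $Q\in\Pi'$ in the restricted recursion and plays it i.i.d. during the block. The increment of $(S,b)$ converges in law to $(\sqrt{\alpha/m}\,G,\beta/m)$, where $(\alpha,\beta)=\gamma(Q)$. The convergence is uniform over translates of a bounded Lipschitz test function. Backward induction and (7) give
$$\mathbb P(T_n>r_1)\ge\mathbb E\varphi(T_n)\ge v_m-1/m-o(1).$$

By (3), $\sum_t\imath_k(X_t,Y_t)=nR^\star+\sqrt n\,T_n$ almost surely, and
$$\mathbb P(x^n,y^n)\le e^{-\sum_t\imath_k(x_t,y_t)}\sum_{\mathbf Q\in(\Pi')^m}P_{\mathbf Q}(y^n).$$
Here $P_{\mathbf Q}$ is the law of the signals when the block distributions are fixed to $\mathbf Q$. For each $y^n$, a code decodes at most $M_n$ sequences correctly. Therefore
$$\mathbb P(\text{correct decoding},\ T_n>r_1)\le|\Pi'|^mM_ne^{-nR^\star-r_1\sqrt n}\to0.$$
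Letting $m\to\infty$ and maximizing over $k$ gives $\liminf\varepsilon_n(M_n)\ge F(r_2)$ for every $r_2>r$.

The two bounds agree at continuity points of $F$. Since $\mathbb ET^2$ is bounded over all controls, $F(-\infty)=1$ and $F(+\infty)=0$. This gives the first-order statement. ∎

## V. Proof of Theorem 8

Put $M=\lceil2^{nR}\rceil$.

### A. Blind deviations

Fix $x^n$ and one table. Consider the probability, over the erasures, that another sequence consistent with the signals shares the bin of $x^n$. Since $R>1/2$, its mean over the table is some $\delta_n\to0$. It exceeds $4\delta_n$ for all $J$ tables with probability at most $4^{-n}$. A union bound over $x^n$ gives a selector with maximal error probability at most $4\delta_n$.

### B. Signal-watching deviations

Fix $c$ with $3R/2<c<6/7$. Put $m=\lfloor cn\rfloor$ and $D=\lceil2^{m/6}\rceil$. Write $x^n=(u,w)$ with $u\in\{0,1\}^m$. Suppose that some binning encoder $f$ and some decoder have error probability at most $1/48$ against all signal-watching deviations.

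*The attack.* Call distinct prefixes $u,u'$ *confusable* if $f(u,w)=f(u',w)$ for some $w$, and fix one such $w$ for each pair. In each subcube of $\{0,1\}^m$, fix a maximal matching of confusable pairs.

The deviator plays $u$ uniformly. The first $m$ signals define a subcube, on which $u$ is conditionally uniform. If $u$ is matched in this subcube, he plays the suffix of its pair, and the decoder errs with probability at least $1/2$. Hence $u$ is matched with probability at most $1/24$.

*A graph that must be colored.* Sample $D$ independent erasure sets $E_i\subseteq[m]$, conditioned on $|E_i|\ge m/2$. This conditioning event has probability at least $1/2$. By Markov's inequality, in some outcome at most a quarter of the pairs $(u,i)$ are matched and
$$\sum_{i\ne i'}2^{|E_i\cap E_{i'}|}\le12D^2(5/4)^m.\tag{8}$$
Let $\mathcal U$ be the set of prefixes that are unmatched for at least $D/2$ indices. Then $|\mathcal U|\ge2^{m-1}$.

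Join two members of $\mathcal U$ if, for some $i$, both are unmatched for $E_i$ and they agree outside $E_i$. The matchings are maximal, so neighbors are not confusable. Thus $f(\cdot,w)$ is a proper coloring of this graph *for every* $w$.

The graph is determined by the sets $E_i$ and the table of unmatched pairs. So at most $2^{(m+2^m)D}=2^{o(2^n)}$ graphs have this form and satisfy the bounds above. It suffices to show that, for each of them, the probability that some selector colors it properly for all $w$ is at most $2^{-2^{n-2}}$.

*Large sets have large degree.* Put $\eta=1/(8J)$, and let $\mathcal A\subseteq\mathcal U$ have at least $\eta2^m$ elements. The sets $E_i$ define at most $D2^{m/2}$ subcubes. By Cauchy–Schwarz, there are at least $|\mathcal A|^2D2^{-m/2}/4$ triples $(i,u,u')$ with $u,u'\in\mathcal A$ unmatched for $E_i$ and equal outside $E_i$. Inequality (8) bounds the multiple counting. So $\mathcal A$ induces average degree at least
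$$\Delta=\eta D2^{m/2}/4-12D^2(5/4)^m-1=2^{2m/3-o(n)},$$
where we used $1/3+\log_2(5/4)<2/3$.

*Containers.* We use the procedure of Kleitman and Winston [16]. Given an independent set, start from $\mathcal A=\mathcal U$. While $|\mathcal A|\ge\eta2^m$, delete the first vertex of maximum degree in $\mathcal A$. If it belongs to the independent set, record it and also delete its neighbors.

At most $2^m/\Delta$ vertices are recorded, and they determine the run. Together with the final $\mathcal A$, they form a *container* of size at most $2\eta2^m$ that includes the independent set. There are $JM$ colors, and $(m+1)JM/\Delta\to0$. Hence there are only $2^{o(2^m)}$ ways to assign a container to every color.

*The tables do not fit.* Fix such an assignment and a suffix $w$. Let $n_u$ be the number of colors whose container includes $u$. The probability that some $(j,f_j(u,w))$ is one of these colors is at most $n_u/M$, independently over $u$. The average of $n_u/M$ over $\mathcal U$ is at most $4J\eta=1/2$. By the AM–GM inequality, all $u$ succeed with probability at most $2^{-2^{m-1}}$.

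Summing over assignments, a proper coloring is available for $w$ with probability at most $2^{-2^{m-2}}$. These events are independent for the $2^{n-m}$ suffixes, which gives the required bound. ∎

## VI. Application to games

**The prisoner's dilemma and the battle of the sexes.** In the numerical example of [5], the signal equals the action profile with probability $5/8$ and each of the other three profiles with probability $1/8$. The mediator's link has capacity $1.7$ bits. At uniform play, (1) equals $\frac54+\frac34H(\frac16,\frac56)\approx1.738$ bits, so this profile is excluded there.

However, $X\oplus Y$ has the same law under every input distribution. Theorem 3 therefore gives
$$R^\star\le H\big(\tfrac58,\tfrac18,\tfrac18,\tfrac18\big)\approx1.549\text{ bits},$$
with equality at uniform play. In both games, *every* mixed profile meets the capacity constraint, even against a fully informed deviator.

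**A game in which watching pays.** Let one player have six actions, and let the others have a single action. Actions 1 and 2 always produce the signal $*$. Each of the actions 3 to 6 is revealed with probability $1/2$, and otherwise produces the signal $\diamond$. Formula (1) gives $2$ bits, whereas $R^\star=1$ bit.

The maximizers are the mixtures of the uniform distributions on $\{1,2\}$ and on $\{3,4,5,6\}$. Hence $\underline\sigma=0$ and $\bar\sigma=1$ bit. With $n+r\sqrt n$ bits and $r>0$, the optimal error probability tends to $\Phi(-r)$ against a blind deviator and to $2\Phi(-r)$ against a signal-watching one. So the factor $2$ in Corollary 6 is attained.

## VII. Conclusion

For one decoder and finite memoryless signals, resilience to history-dependent deviations costs no more rate than resilience to blind ones. The deviator's information appears in the second-order term, through the split of the variance into an observed and a hidden part. It also restricts which codes can be used, since random binning can lose a constant fraction of a bit per stage.

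Our codes are obtained by an existence argument, and we give no efficient decoder. We do not know whether the overhead $\log^4n$ or the constant $4/7$ is sharp. Several decoders with different private signals, as in [6], are not treated here.
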